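# Class Weights in Bipartite Ranking: A Dichotomy for Differentiable Strictly Convex Margin Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank regret bounds of Kotłowski, Dembczyński and Hüllermeier (2011) concern class-balanced losses. They showed that for the exponential loss an intercept absorbs any change of class weights, and conjectured an approximate version for the logistic loss. We determine how far this invariance extends among differentiable, strictly convex margin losses that decrease to zero.

For every such loss other than the exponential, and every interval of class weights, there are $O(d)$ examples in $\mathbb R^d$ on which the training AUC of the unregularized linear classifier swings between nearly 0 and nearly 1 at least $2^{d-2}$ times. If the loss decays at least polynomially, it is NP-hard to tell whether some weight in a fixed compact interval gives AUC near 1 or all of them give AUC near 0. For logistic regression, this remains true when all weights are allowed. We also show that, with minority prior $p$ and balanced approximation error $\varepsilon$, the worst-case rank regret of unweighted logistic risk minimization is $\min\{1,\sqrt{\varepsilon/p}\}$ up to absolute constants.

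## 1. Introduction

A common way to rank positive instances above negative ones is to fit a classifier and sort by its scores. Kotłowski et al. (2011) justified this practice by bounding the rank regret in terms of the regret for the *balanced* exponential or logistic loss. In their Section 4.2, they showed that balancing is unnecessary for the exponential loss: if the model class is closed under adding constants, the class weights do not affect the ranking. They conjectured that this is approximately true for the logistic loss.

Exact invariance is known to fail for misspecified logistic models (Xie & Manski, 1989). Fithian and Hastie (2014) give an example in which balancing changes the sign of a coefficient. Owen (2007) and Glasserman and Li (2021) identify the limit of the coefficients under infinite imbalance, and Ma et al. (2026) study when augmenting the minority class improves a score. Agarwal (2014) bounds the rank regret by the regret of an unweighted strongly proper loss. To our knowledge, this literature does not determine how much the ranking can depend on the weights, or for which losses.

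We therefore ask: *how much of the weight invariance of the exponential loss survives for other margin losses?*

The conjecture can be read as a statement about guarantees. For every loss in our class with the logit link, we determine up to absolute constants how the guarantee depends on the weights when the approximation error is small. For other links, the guarantee fails outside a discrete set of weights (Section 3).

It can also be read as a statement about the fitted ranking. Here we obtain our main result, a dichotomy. Either the loss is exponential and the weight has no effect, or an arbitrarily short interval of weights can almost completely reverse the ranking exponentially often. We also characterize which functions of the weight the rank loss can approximate (Section 4). Finally, under a mild tail condition, it is NP-hard to decide whether a good weight exists (Section 5).

Exponentially long *regularization* paths are known for support vector machines (Gärtner et al., 2012) and the Lasso (Mairal & Yu, 2012), and Sharma (2026) studies the complexity of tuning the Lasso penalty. Closest to our technique, Sugishita and Carvalho (2025) prove that bilevel linear programming with one upper-level variable is NP-complete. We share two devices with their proof: geometrically decreasing priorities, and the extraction of bits from one scalar by a folding map (see also Telgarsky, 2016). Our setting has no constraints and no regularizer, so the computation must be carried out by ordinary training examples under a prescribed differentiable loss.

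## 2. Setting and Problem Statement

Throughout, $\ell:\mathbb R\to(0,\infty)$ is differentiable, strictly convex and decreasing, with $\ell(z)\to0$ as $z\to\infty$. It is *exponential* if $\ell(z)=Ae^{-\alpha z}$ for some $A,\alpha>0$. Put
$$\phi(z)=-\ell'(-z),\qquad \psi(z)=\log\frac{\phi(z)}{\phi(-z)}.$$
The function $\phi$ is positive, continuous and strictly increasing. The *link* $\psi$ is an odd increasing homeomorphism of $\mathbb R$.

### 2.1. Class Weights

Let $P_+,P_-$ be the class-conditional distributions, with densities $p_+,p_-$ relative to a common measure, and let $f=\log(p_+/p_-)$. The rank loss of a classifier $c:X\to\mathbb R$ is $1-\mathrm{AUC}$. This is the probability that a random negative scores above an independent random positive, with ties counted as one half. Its excess over the optimum is $\mathrm{Reg}_{\rm rank}(c)$.

Up to a positive factor, every choice of class weights gives a risk
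$$L_t(c)=\tfrac12e^{t/2}\,\mathbb E_+\ell(c(x))+\tfrac12e^{-t/2}\,\mathbb E_-\ell(-c(x)),\qquad t\in\mathbb R .$$
The balanced risk has $t=0$. The unweighted risk under positive prior $p$ has $t=\log\frac p{1-p}$. The Bayes classifier is $\psi^{-1}(f+t)$, and $\mathrm{Reg}_t$ denotes the excess of $L_t$ over the Bayes risk.

Call $\tau$ a *period* if $\phi(z+\tau)=\kappa\phi(z)$ for some constant $\kappa$ and all $z$. The periods form a closed subgroup $\Pi$ of $\mathbb R$. For a period, $\ell(z-\tau)=\kappa\ell(z)$ and $\psi(\tau)=2\log\kappa$, so
$$\psi(z+\tau)=\psi(z)+\psi(\tau),\qquad L_{t+\psi(\tau)}(c+\tau)=L_t(c).\tag{1}$$
Thus an intercept absorbs the weight changes in the group $T=\psi(\Pi)$.

By Cauchy's functional equation, $\Pi=\mathbb R$ exactly when $\ell$ is exponential. Otherwise $\Pi$ is discrete. A positive period has $\kappa>1$, so $\Pi=T=\{0\}$ whenever $\phi$ is bounded, as it is for the logistic loss.

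### 2.2. Problem Statement

We study two quantities. The first is the worst-case guarantee
$$W(t,\varepsilon)=\sup \mathrm{Reg}_{\rm rank}(c_t).$$
The supremum is over all distributions, all classes $\mathcal C$ closed under adding constants with $\inf_{\mathcal C}\mathrm{Reg}_0\le\varepsilon$, and all minimizers $c_t$ of $L_t$ over $\mathcal C$.

For the second, let $D$ be a training set in $\mathbb R^d$, with repetitions allowed, and let $P_\pm$ be its empirical distributions. We write $R_D(t)$ for the rank loss on $D$ of the minimizer of $L_t$ among linear classifiers $b+\beta\cdot x$. We consider only sets $D$ for which this minimizer exists and is unique for every $t$. By (1), $R_D$ is $T$-periodic. In particular, it is constant for the exponential loss.

## 3. The Case of Small Approximation Error

### 3.1. Regret Bound

Suppose that the link is the logit link, $\psi(z)=z$. Any linear link can be reduced to this one by rescaling scores. Such losses belong to the family studied by Eguchi and Copas (2002).

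The function $g(z)=e^{-z/2}\phi(z)$ is then even, and monotonicity of $\phi$ gives
$$e^{-|u|/2}\le g(z+u)/g(z)\le e^{|u|/2}.\tag{2}$$
Define
$$S(t)=\sup_u\frac{g(u+t)}{g(u)},\qquad K(t)=\frac{S(t)}{g(t)}.$$
For $\ell(z)=2e^{-z/2}$ we have $K\equiv1$. For the logistic loss, $g(z)=1/(2\cosh(z/2))$ and $K(t)=1+e^{|t|}$.

**Theorem 3.1.** *Let $\psi(z)=z$. For every $t$,*
$$\tfrac1{63}\sqrt{K(t)\varepsilon}\le W(t,\varepsilon)\le2\sqrt{K(t)\varepsilon}.$$
*The upper bound holds for all $\varepsilon$. The lower bound holds for all sufficiently small $\varepsilon$, depending on $\ell$ and $t$. For the logistic loss it holds whenever $K(t)\varepsilon\le3$.*

*Proof.* The derivative of the integrand of $L_t$ with respect to the score, at the score $u+t$, is
$$\tfrac12\big(p_-e^{u/2}-p_+e^{-u/2}\big)\,g(u+t).\tag{3}$$
It has the sign of $u-f(x)$. Hence $\mathrm{Reg}_t(c+t)$ is obtained by integrating the absolute value of (3) between $f(x)$ and $c(x)$, and then over $x$. This is a form of the representation of Schervish (1989).

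*Upper bound.* By (2),
$$\frac{g(t)}{2\cosh(u/2)}\le g(u+t)\le S(t)g(u).$$
Writing $\mathrm{Reg}_{\log}$ for the balanced logistic regret, we get
$$g(t)\,\mathrm{Reg}_{\log}(c_t-t)\le\mathrm{Reg}_t(c_t)=\inf_{c\in\mathcal C}\mathrm{Reg}_t(c+t)\le S(t)\varepsilon .$$
Now apply Theorem 4.1 of Kotłowski et al. (2011), which states that $\mathrm{Reg}_{\rm rank}(c)\le2\sqrt{\mathrm{Reg}_{\log}(c)}$ for every $c$.

*Lower bound.* Choose $u$ with $g(u+t)/g(u)\ge S(t)/2$, and $\lambda\ge1$ with $\lambda^2>e^{|u|/2}g(t)/(2g(u+t))$. For the logistic loss, $u=-t$ and $\lambda=1$ qualify. Assume $K(t)\varepsilon\le3/\lambda^2$ and put
$$\delta=\sqrt{K(t)\varepsilon/12},\qquad\Delta=\lambda\delta\le\tfrac12,\qquad m=\frac{g(t)}{6\lambda^2g(u+t)}.$$
Take four points with the following masses.

| Point | $P_+$ | $P_-$ |
|---|---|---|
| $A_\pm$ | $(1\pm\delta)/6$ | $(1\mp\delta)/6$ |
| $B_\pm$ | $me^{u/2}(1\pm\Delta)$ | $me^{-u/2}(1\mp\Delta)$ |

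A fifth point $O$ receives the remaining masses, which are positive by the choice of $\lambda$. Let $\mathcal C$ be the linear space of all $c$ with
$$\lambda\big(c(A_+)-c(A_-)\big)+c(B_+)-c(B_-)=0.$$

Consider the classifier with values $t$ on $A_\pm$, $u+t$ on $B_\pm$, and $f(O)+t$ on $O$. By (3), the gradient of $L_t$ there is
$$-\frac{\delta g(t)}{6\lambda}(\lambda,-\lambda,1,-1,0).$$
This is normal to $\mathcal C$, so the classifier is $c_t$. It ties $A_+$ with $A_-$. Rank regret is a sum of nonnegative contributions from pairs of points, and therefore
$$\mathrm{Reg}_{\rm rank}(c_t)\ge\frac{(1+\delta)^2-(1-\delta)^2}{2\cdot36}=\frac\delta{18}\ge\frac{\sqrt{K(t)\varepsilon}}{63}.$$

It remains to bound the approximation error. Let $\theta(s)=\log\frac{1+s}{1-s}$. Take $c\in\mathcal C$ equal to $f$ on $A_\pm$ and $O$, with $c(B_\pm)=u\mp\lambda\theta(\delta)$. Convexity of $\theta$ on $[0,1)$ gives $\lambda\theta(\delta)\le\theta(\Delta)\le2.2\Delta$.

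At $B_\pm$, the range of integration lies between $u-\theta(\Delta)$ and $u+\theta(\Delta)$. For the balanced risk, the derivative (3) is monotone and vanishes at one end of this interval. By (2), its absolute value at the other end is at most
$$\tfrac m2\big((1+\Delta)e^{\theta(\Delta)}-(1-\Delta)\big)g(u)=\frac{2m\Delta}{1-\Delta}\,g(u)\le4m\Delta g(u).$$
Thus $\mathrm{Reg}_0(c)\le36m\Delta^2g(u)\le12\delta^2/K(t)=\varepsilon$. □

For the unweighted logistic loss with minority prior $p$, we have $K=1/p$. Since $W$ is nondecreasing in $\varepsilon$,
$$\tfrac1{63}\min\{1,\sqrt{\varepsilon/p}\}\le W\le2\min\{1,\sqrt{\varepsilon/p}\}.$$
So the balanced guarantee does not carry over uniformly in the prior.

Among logit-link losses, this is an unavoidable cost of penalizing outliers mildly. Suppose $\phi(z)\le Ce^{\alpha z}$ for $z\ge0$, where $0\le\alpha\le\frac12$. Then
$$K(t)\ge g(0)/g(t)^2\ge g(0)C^{-2}e^{(1-2\alpha)|t|}.$$
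The choice $g(z)=(2\cosh(z/2))^{2\alpha-1}$ attains this order, with $K(t)=(1+e^{|t|})^{1-2\alpha}$.

### 3.2. Other Links

**Theorem 3.2.** *If $\psi$ is not linear, then $W(t,0)>0$ for all $t$ outside a discrete subgroup of $\mathbb R$.*

*Proof.* Let $H_t(z)=\psi^{-1}(\psi(z)+t)$. For $t\neq0$ this map has no fixed point, so it is affine only if it is a translation. The values of $t$ for which it is a translation form a closed subgroup. This subgroup is discrete, since otherwise $\psi^{-1}$ would be additive and hence linear.

For any other $t$, choose $z\in\mathbb R^3$ such that $\mathbf 1$, $z$ and $H_t(z)$ are linearly independent, where $H_t$ acts coordinatewise. Choose $\alpha\in\mathbb R^3$ with
$$\alpha\cdot\mathbf 1=0,\qquad\alpha\cdot z=1,\qquad\alpha\cdot H_t(z)=-1.$$
Take points $x_1,x_2,x_3$ with small fixed masses and $f(x_i)=\psi(z_i)$. Take points $A,B$ with masses proportional to a parameter $\mu$, and with $f(A)=\psi(1)$, $f(B)=0$. A sixth point receives the remaining mass.

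The linear space $\{c:c(A)-c(B)=\sum_i\alpha_ic(x_i)\}$ contains the constants and the balanced Bayes classifier. A minimizer $c_t$ exists because every point carries both labels. Compare it with the classifier that takes the values $-1,0$ on $A,B$ and is $L_t$-optimal elsewhere. This gives $\mathrm{Reg}_t(c_t)=O(\mu)$. As $\mu\to0$, it follows that $c_t(x_i)\to H_t(z_i)$, and so $c_t(A)-c_t(B)\to-1$. For small $\mu>0$ the pair $A,B$ is misranked. □

## 4. Linear Classifiers

We now turn to $R_D$. We first make a few coefficients respond to the weight, and then make the remaining coefficients compute a chosen function of that response.

### 4.1. Sensing the Weight

Let $h_b(u)=\ell(-b-u)$ be the loss of a negative example with $\beta\cdot x=u$ when the intercept is $b$. A *sensor* consists of $j$ negative examples at $1$ and $k$ at $-v$ on a coordinate axis. Here $v$ is rational and $q=kv/j>1$. Its loss
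$$jh_b(a)+kh_b(-va)\tag{4}$$
has a unique minimizer $a(b)>0$, determined by $\phi(b+a)=q\,\phi(b-va)$.

**Lemma 4.1.** *If $b'-b\notin\Pi$, there are two sensors with $a_2(b)/a_1(b)\ne a_2(b')/a_1(b')$.*

*Proof.* Otherwise there is a single $\lambda>0$ with $a(b')=\lambda a(b)$ for every sensor. By continuity, this holds for all real $q>1$ and $v>0$.

Given $x,y>0$, take $v=y/x$ and $q=\phi(b+x)/\phi(b-y)$. Then $a(b)=x$, and so
$$\frac{\phi(b'+\lambda x)}{\phi(b+x)}=\frac{\phi(b'-\lambda y)}{\phi(b-y)}.$$
Hence $\phi(b'+\lambda u)=\kappa\phi(b+u)$ for a constant $\kappa$ and all real $u$. If $\lambda\ne1$, the two arguments agree at exactly one $u$. This forces $\kappa=1$, which contradicts the injectivity of $\phi$. So $\lambda=1$, and $b'-b$ is a period. □

### 4.2. Simulating a Network

A *network* with inputs $a\in\mathbb R^m$ has gates
$$z_k=\max\{A_k,A'_k\},\qquad k=1,\dots,n.$$
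Here $A_k,A_k'$ are rational linear forms in $(a,z_1,\dots,z_{k-1})$ whose coefficient vectors have $\ell_1$-norm at most an integer $M\ge2$. We identify forms with their coefficient vectors. Put $d=m+n$ and $Z(a)=(a,z_1,\dots,z_n)$.

For use in Section 5, we allow more general functions $h_b$. A *compact family* consists of convex nondecreasing functions $h_b:\mathbb R\to[0,\infty)$, indexed by a compact interval $J\subseteq[-\infty,\infty]$. We require that $h_b(u)$ is jointly continuous, $h_b(0)>0$, and $h_b(-\infty)=0$. The *standard family* is $h_b(u)=\ell(-b-u)$ with $J\subset\mathbb R$.

Fix a compact family and $m$ sensors for which (4) has a unique minimizer at every $b\in J$. By convexity, the vector $a(b)$ of these minimizers is continuous in $b$.

**Lemma 4.2.** *Given a network, a rational $\delta\in(0,1]$ and $v_1,\dots,v_N\in\mathbb Q^d$, there are a rational $\nu>0$ and a multiset $G\subset\mathbb Q^d$, consisting of the sensor points and $2n+1$ further points, with the following property. For every $b\in J$, the function*
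$$E_b(\beta)=\sum_{x\in G}h_b(\beta\cdot x)+\sum_{i=1}^Nh_b(\nu\beta\cdot v_i)$$
*has a minimizer $\beta=(a,z)$ with*
$$\|a-a(b)\|_\infty\le\delta,\qquad\|\beta-Z(a)\|_\infty\le\delta .$$
*Moreover, $|\nu\beta\cdot v_i|\le\delta$, and $\beta\cdot x\le C_0$ for $x\in G$, where $C_0$ depends only on the family and the sensors.*

*If $\sup_bh_b(-u)=O(u^{-\alpha})$ for some $\alpha>0$, then $G$ and $\nu$ are computable in polynomial time when the family, the sensors, $\delta$ and $M$ are fixed.*

*Proof.* **Constants.** Let $h_*=\min_bh_b(0)$. Let $\omega$ be the smallest increase of a sensor's loss when its argument moves by $\pm\delta$ from the minimizer, over the $m$ sensors and all $b\in J$. Both numbers are positive by compactness. Put $\kappa=\min\{h_*,\omega\}$, and choose a rational $r\in(0,\delta]$ with
$$|h_b(u)-h_b(0)|\le\kappa/4\qquad(|u|\le r,\ b\in J).$$
By Dini's theorem, there is $U>r$ with $h_b(-U)\le h_*/4$ for all $b$. Convexity places all slopes of $h_b$ on $[-r,r]$ between $\sigma_0=h_*/(2U)$ and $\sigma_1=\max_bh_b(r+1)$.

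**Coordinates.** Parametrize $\beta=(a,z)$ by $a$ and the slacks $s_k=z_k-\max\{A_k,A_k'\}$. This is a homeomorphism of $\mathbb R^d$. Let $\Delta_k=z_k(a,s)-z_k(a,0)$. By induction,
$$|\Delta_k-s_k|\le M\max_{i<k}|\Delta_i|\le\sum_{i<k}M^{k-i}|s_i|.\tag{5}$$
Put $\gamma=\delta M^{-n}$, and let $Q$ be the box $\|a-a(b)\|_\infty\le\delta$, $\|s\|_\infty\le\gamma$. On $Q$ we have $\|\beta-Z(a)\|_\infty\le\delta$. We also have $\|\beta\|_\infty\le R:=2\bar aM^n$, where $\bar a$ is an integer with $\bar a\ge1+\max_b\|a(b)\|_\infty$.

Set $\mu_k=(r/R)(3M)^{-k}$, so that $\sum_k\mu_k\le r/(5R)$ and $|\mu\cdot z|\le r$ on $Q$. By (5), $\sum_k\mu_k|\Delta_k-s_k|\le\frac12\sum_k\mu_k|s_k|$. Hence
$$\tfrac12\,\mu\cdot s\le\mu\cdot\Delta\le\tfrac32\,\mu\cdot s\qquad\text{if }s\ge0.\tag{6}$$
Let $s^\circ$ have all entries equal to $\gamma'=\gamma(3M)^{-n}/2$. Then $\frac32\mu\cdot s^\circ\le\mu_n\gamma/4$.

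**The points.** Let $\xi=\frac13\min\{\kappa/2,\ \sigma_0\mu_n\gamma/4\}$. We write $E_b=E^1+E^2+E^3+E^4$, according to four groups of points.

1. The $i$-th sensor lies on the $i$-th axis. The total sensor loss $E^1$ depends only on $a$.
2. Gate $k$ contributes the points $\Lambda(A_k-e_{m+k})$ and $\Lambda(A'_k-e_{m+k})$. The larger of their inner products with $\beta$ is $-\Lambda s_k$. Choose the integer $\Lambda$ so that $2n\,h_b(-\Lambda\gamma')\le\xi$ for all $b$. Then $E^2\le\xi$ whenever $s=s^\circ$.
3. The point $(0,\mu)$ contributes $E^3=h_b(\mu\cdot z)$, which varies by at most $\kappa/2$ on $Q$.
4. Choose $\nu$ with $\nu R\sum_i\|v_i\|_1\le\min\{r,\xi/(2\sigma_1)\}$. The loss $E^4$ of the points $\nu v_i$ then varies by at most $\xi$ on $Q$.

**The minimizer.** Let $(a,s)$ minimize $E_b$ over $Q$. Comparison with $(a,s^\circ)$ gives
$$E^2(a,s)+E^3(a,s)-E^3(a,s^\circ)\le2\xi.\tag{7}$$
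If some $s_k\le0$, then $E^2(a,s)\ge h_*$, and the left side is at least $\kappa/2>2\xi$. So all slacks are positive.

If some $s_k=\gamma$, then (6) shows that $\mu\cdot z$ is larger at $(a,s)$ than at $(a,s^\circ)$ by at least $\mu_n\gamma/4$. The left side of (7) is then at least $\sigma_0\mu_n\gamma/4>2\xi$. So $0<s_k<\gamma$ for all $k$.

Comparison with $(a(b),s^\circ)$ gives
$$E^1(a)-E^1(a(b))\le2\xi+\kappa/2<\omega.$$
Thus $\|a-a(b)\|_\infty<\delta$. The minimizer is interior to $Q$. Since $E_b$ is convex in $\beta$, it is a global minimizer. The bounds on inner products follow from items 1–4 and $s>0$.

**Size.** The quantities $r,\kappa,\sigma_0,\sigma_1,\bar a$ do not depend on the network or the $v_i$, so rational bounds for them can be built into the algorithm. The numbers $R,1/\gamma',1/\mu_n,1/\xi$ are $2^{O(n)}$. Under the tail condition, $\Lambda=2^{O(n)}$ suffices. Thus all numbers have polynomial length. □

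Let $D$ have as negative examples the points of $G$ and the points $\nu v_i$. Give it equally many positive examples, all at the origin.

**Lemma 4.3.** *Suppose $\beta\mapsto\mathbb E_-\ell(-b-\beta\cdot x)$ has a minimizer for some real $b$. Then it has a unique minimizer $\beta(b)$ for every real $b$, and $\beta(b)$ is continuous. The map*
$$t(b)=\log\mathbb E_-\phi(b+\beta(b)\cdot x)-\log\phi(-b)$$
*is a homeomorphism of $\mathbb R$, and $(b,\beta(b))$ is the unique minimizer of $L_{t(b)}$. The value $R_D(t(b))$ is within $|G|/N$ of the fraction of indices with $\beta(b)\cdot v_i>0$, ties counting one half.*

*For the standard family, $\sup_J|t(b)-\psi(b)|\to0$ as $\delta+|G|/N\to0$, at a rate depending only on $\ell$, $J$ and the sensors.*

*Proof.* The sensor and gate points span $\mathbb R^d$, so the function is strictly convex. Every $\beta\ne0$ satisfies $\beta\cdot x>0$ for some negative example. Otherwise the function would be nonincreasing in direction $\beta$, and could not have a unique minimizer. It is therefore coercive for every $b$, which gives existence, uniqueness and continuity of $\beta(b)$.

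With the positives at the origin, $L_t$ is strictly convex and coercive in $(b,\beta)$. Its stationarity conditions are exactly $\beta=\beta(b)$ and $t=t(b)$. Hence $t(\cdot)$ is a continuous bijection.

A negative example outranks the positives exactly when $\beta\cdot x>0$, which gives the claim about $R_D$. Finally,
$$t(b)-\psi(b)=\log\mathbb E_-\frac{\phi(b+\beta(b)\cdot x)}{\phi(b)}.$$
By Lemma 4.2, the ratio is uniformly bounded on $G$, and tends uniformly to 1 on the other $N$ points as $\delta\to0$. □

### 4.3. The Rank Loss as a Function of the Weight

Up to approximation on compact intervals, the periodicity (1) is the only restriction on $R_D$.

**Theorem 4.1.** *Let $F:\mathbb R\to[0,1]$ be continuous and $T$-periodic. For every compact interval $I$ and every $\varepsilon>0$, there is a training set $D$, in some dimension, with $\sup_I|R_D-F|\le\varepsilon$. For the logistic loss, every continuous $F:\mathbb R\to[0,1]$ qualifies.*

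*Proof.* Use the standard family on $J=\psi^{-1}(I+[-1,1])$, and fix a first sensor. Consider all functions on $J$ of the form
$$b\mapsto v\cdot Z(a(b))/a_1(b),\tag{8}$$
over all finite lists of further sensors, all networks and all rational $v$. They include the constant 1, and are closed under rational linear combinations and maxima. Their uniform closure is thus a vector lattice containing the constants. By Lemma 4.1, it separates $b$ from $b'$ unless $b'-b\in\Pi$. In that case $F(\psi(b))=F(\psi(b'))$ by (1).

A closed lattice of continuous functions on a compact space contains every continuous function that it can match at each pair of points (Stone, 1948). So some function (8) is within $\varepsilon/2$ of $F\circ\psi$.

Apply Lemmas 4.2 and 4.3 with $v_i=v-(i/N)e_1$. For small $\delta$ we have $\beta_1>0$, so $\beta\cdot v_i>0$ exactly when $i/N<\beta\cdot v/\beta_1$. This ratio tends uniformly to (8) as $\delta\to0$. For small $\delta$ and large $N$, we obtain on $J$
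$$|R_D(t(b))-F(\psi(b))|\le\tfrac34\varepsilon,\qquad|F(t(b))-F(\psi(b))|\le\tfrac14\varepsilon,$$
and also $t(J)\supseteq I$. □

Few examples suffice to make $R_D$ very irregular.

**Theorem 4.2.** *Let $\ell$ be non-exponential, let $I$ be a compact interval of positive length, and let $0<\varepsilon<\frac12$. For every $d\ge2$, there are a training set of $O(d)$ examples in $\mathbb R^d$ and weights $t_0<t_1<\dots<t_{2^{d-2}}$ in $I$ at which $R_D$ alternates between $[0,\varepsilon]$ and $[1-\varepsilon,1]$. The implied constant depends only on $\ell$, $I$ and $\varepsilon$.*

*Proof.* Take $J$ as above. Since $\Pi$ is discrete, there are $b'<b''$ with $b''-b'\notin\Pi$ and with $\psi(b'),\psi(b'')$ interior to $I$. Lemma 4.1 gives two sensors and a rational linear form $X_1(a)$ such that $X_1/a_1$ is below $-1$ at $a(b')$ and above $1$ at $a(b'')$. Use the gates
$$X_{k+1}=\max\{4X_k-3a_1,\ -4X_k-3a_1\},\qquad k=1,\dots,n,\tag{9}$$
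with $n=d-2$. The normalized values $x_k=X_k/a_1$ satisfy $x_{k+1}=V(x_k)$, where $V(x)=4|x|-3$. Let every $v_i$ be the form $X_{n+1}$.

Take $\delta$ and $|G|/N$ to be sufficiently small constants. Then $t([b',b''])\subset I$. Also, $x_1$, evaluated at the first two coordinates of $\beta(b)$, moves continuously from below $-1$ to above $1$ as $b$ runs through $[b',b'']$.

The iterate $V^n$ takes the values $\pm1$ alternately at $2^n+1$ increasing points of $[-1,1]$. This is clear for $n=0$. If $y_0<\dots<y_K$ are such points for $V^n$, then the points $-(3+y_i)/4$ for $i\ge0$, together with $(3+y_i)/4$ for $i\ge1$, serve for $V^{n+1}$.

By the intermediate value theorem, $x_1$ visits these points in order. At the visits, $\beta\cdot v_i$ is within $\delta$ of $\pm\beta_1$, with alternating signs. Since $\beta_1\ge\min_Ja_1(b)-\delta>\delta$, Lemma 4.3 completes the proof. □

## 5. Computational Hardness

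The iterates (9) run through all sign patterns, so a single weight can encode a truth assignment.

**Theorem 5.1.** *Fix $0<\varepsilon<\frac12$ and one of the following settings.*

*(a) The loss is non-exponential, $\ell(z)=O(z^{-\alpha})$ as $z\to\infty$ for some $\alpha>0$, and $I$ is a compact interval of positive length.*

*(b) The loss is logistic and $I=\mathbb R$.*

*Given a training set $D$ with rational features written in binary, it is NP-hard to distinguish the case that $R_D(t)\le\varepsilon$ for some $t\in I$ from the case that $R_D(t)\ge1-\varepsilon$ for all $t\in I$.*

*Proof.* (a) We reduce from 3-SAT. Take $J$, the two sensors and $X_1$ from the proof of Theorem 4.2. Use (9) to obtain one value $X_k$ for each variable of the formula. Give a positive literal the value $X_k$ and a negated literal the value $-X_k$. With linearly many further gates, compute the maximum $C_j$ of the literal values in each clause, and then $Y=\max_j(-C_j)$. Let every $v_i$ be the form $v=Y+a_1/4$.

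The coefficient bound $M$ does not depend on the formula. Choose $\delta$ and $|G|/N\le\varepsilon$ as sufficiently small constants, as in Theorem 4.2. Require in addition that $t(J)\supseteq I$ and $\delta<\frac16\min_Ja_1(b)$. Lemma 4.2 produces $D$ in polynomial time. For $b\in J$, the minimizer $\beta=(a,z)$ satisfies
$$|v\cdot\beta-v\cdot Z(a)|\le\tfrac54\delta<a_1/4.\tag{10}$$

Suppose the formula is unsatisfiable. For any input, declare variable $k$ true when $X_k>0$. Some clause is violated, so $C_j\le0$ for that clause, and $Y\ge0$. By (10), $v\cdot\beta>0$ for every $b\in J$. Lemma 4.3 gives $R_D\ge1-\varepsilon$ throughout $I$.

Suppose instead that the signs $\epsilon_k\in\{-1,1\}$ describe a satisfying assignment. Start from the value 0 after the last variable, and define backwards
$$x_k=\epsilon_k(3+x_{k+1})/4.$$
Then $x_{k+1}=V(x_k)$ and $\epsilon_kx_k\in[\frac12,1]$. The resulting $x_1$ is attained at some $b\in[b',b'']$. There every clause has $C_j\ge a_1/2$, so $Y\le-a_1/2$. By (10), $v\cdot\beta<0$, and therefore $R_D(t(b))\le\varepsilon$.

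(b) To cover all weights, we compactify the range of intercepts. For real $b$, put $r_b=1+\max\{b,0\}$ and
$$h_b(u)=\frac{\log(1+e^{b+r_bu})}{\log(1+e^b)}.$$
These functions converge locally uniformly to $h_{-\infty}(u)=e^u$ as $b\to-\infty$, and to $h_{+\infty}(u)=\max\{1+u,0\}$ as $b\to+\infty$. They therefore form a compact family on $J=[-\infty,\infty]$. Since $\log(1+e^b)\ge e^b/(1+e^b)$,
$$h_b(-u)\le(1+e^b)e^{-r_bu}\le2e^{-u}\qquad(u\ge1).$$
So the tail condition of Lemma 4.2 holds.

Take the two sensors with losses $h_b(a)+kh_b(-a)$, for $k=2$ and $k=4$. Their minimizers are unique and positive on all of $J$. They equal $\frac12\log k$ at $-\infty$ and $1$ at $+\infty$. The ratio $a_2/a_1$ thus goes from 2 to 1, and takes different values at two finite points $b',b''$. Choose $X_1$ accordingly and build the same network.

For real $b$, the minimizer of $E_b$ is $\beta(b)/r_b$, which induces the same ranking as $\beta(b)$. By Lemma 4.3, real intercepts correspond bijectively to real weights. Both cases of the argument in (a) now apply with $I=\mathbb R$. □

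In these settings, the best AUC attainable by tuning the class weight cannot be approximated in polynomial time within any constant factor, unless P = NP.

## 6. Conclusions

Among differentiable, strictly convex margin losses that decrease to zero, the weight invariance found by Kotłowski et al. (2011) holds only for the exponential loss. For the logistic loss, the regret guarantee survives without balancing at the cost of a factor of order $p^{-1/2}$, and this factor is necessary. The fitted ranking has no distribution-free approximate invariance: its AUC can follow any continuous profile on a compact interval of weights, and deciding whether a good weight exists is NP-hard.

These are worst-case results. Sections 4 and 5 concern exact, unregularized minimizers. Their training sets have features of widely varying magnitude, and most fitted scores are nearly tied. Whether the exponential lower bound and the hardness persist under random perturbations of the features remains open.
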